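# A Short Proof of the DasGupta–Lahiri–Stoyanov Bound for the Mean of a Gaussian Sample Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract** DasGupta, Lahiri and Stoyanov proved an explicit three term upper bound for the mean of the maximum $X_{(n)}$ of $n\ge 7$ iid standard normal variables. We show in a few lines that the bound holds with its positive third term deleted, for every $n\ge2$, and under arbitrary dependence. The proof compares the normal density with one exponential function. It needs no quantile estimate, no Mills ratio inequality and no numerical constant.

The same comparison gives upper bounds for the normal quantile and, in the iid case, for the median of $X_{(n)}$. It also shows that the asymptotic expansions stated by those authors for the iid mean and median need correction. We derive corrected expansions from Taylor's formula.

**Key words:** normal maximum, mean, median, quantile, exponential majorant, dependence

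**MSC:** 60E15, 60G70, 62E20

## 1 Introduction

Let $X_1,\dots,X_n$ be standard normal random variables, with density $\varphi$ and distribution function $\Phi$, and let $X_{(n)}$ be the largest of them. The estimate $E[X_{(n)}]\le\sqrt{2\log n}$ is in constant use in high dimensional statistics, although it is noticeably too large at ordinary sample sizes.

The asymptotic size of the excess has long been understood. Cramér (1946) gives two terms of the iid mean, and Hall (1979) and Nair (1981) give rates of convergence for the distribution and the moments. Lai and Robbins (1976) identify the largest mean possible under arbitrary dependence and find its asymptotic form. For fixed $n$, Gasull, Jolis and Utzet (2015) bound the quantile $\Phi^{-1}(1-1/n)$, and Hartigan (2013) bounds the distribution of $X_{(n)}$ by inverting Mills ratio inequalities.

The work closest to ours is DasGupta, Lahiri and Stoyanov (2014), cited below as DLS. Their principal fixed $n$ result, their Theorem 4.1, says that for an iid sample of size $n\ge7$,

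$$E[X_{(n)}]\le\sqrt{2\log n}-\frac{\log4\pi+\log\log n-2}{2\sqrt{2\log n}}+C\,\frac{\log4\pi+\log\log n}{(2\log n)^{3/2}},\qquad C=1.5. \tag{1}$$

Their proof first bounds the mean by $z+1/z$, where $z=\Phi^{-1}(1-1/n)$. It then reduces a transcendental inequality for $z$ to a quadratic one, estimates a root, and estimates the reciprocal of the resulting bound. The constant $C$ collects the losses in these steps.

In this article we prove (1) with $C=0$, for all $n\ge2$, and without independence. There are two ingredients. One is the inequality on which the bound of Lai and Robbins (1976) rests: for any real $m$,

$$X_{(n)}\le m+\sum_{i=1}^n (X_i-m)_+ . \tag{2}$$

It holds because the sum is at least $X_{(n)}-m$. The other is the tangent line inequality

$$-\frac{x^2}{2}\le \frac{s^2}{2}-sx, \tag{3}$$

which restates $(x-s)^2\ge0$. Majorizing a log-concave density by means of a tangent to its logarithm is also an old device, familiar from rejection sampling; see Devroye (1986).

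The simplification comes from the choice of $s$ and $m$. We draw the tangent at the explicit point $s=\sqrt{2\log n}$, and only then choose the $m$ that is best for the exponential majorant. The normal quantile never appears, and a single integral yields exactly the first two terms of (1).

Sections 2 and 3 record what the same majorant gives for the quantile and the median. The main result is Theorem 4.1 in Section 4. Section 5 corrects the asymptotic expansions of DLS, and Section 6 notes two extensions. We do not treat their lower quantile bound or their application to sparse signals. Proofs are collected in Section 7. **The whole proof of the main result is Section 7.1**, which uses only (2) and (3).

## 2 An Analytic Bound on the Normal Quantile

For real $t>1$, put

$$s_t=\sqrt{2\log t},\qquad L_t=\log4\pi+\log\log t=\log(2\pi s_t^2),\qquad m_t=s_t-\frac{L_t}{2s_t}. \tag{4}$$

Thus $m_n$ is the classical centering constant for normal maxima. Note that $L_t>1$ for $t\ge2$. Write $z_p=\Phi^{-1}(1-p)$.

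**Theorem 2.1.** *For all $0<p<1$ and $t>1$,*

$$z_p\le m_t-\frac{\log(tp)}{s_t}. \tag{5}$$

*In particular, with $t=1/p$,*

$$z_p\le\sqrt{2\log t}-\frac{\log4\pi+\log\log t}{2\sqrt{2\log t}}. \tag{6}$$

Corollary 2.1 of DLS is the weaker bound, for $p\le0.1$, in which the last term of (6) is multiplied by $1-0.6403/\log t$. Their Theorem 2.1 has several free parameters, including a cutoff $p_0$. It too follows from (6) whenever $z_{p_0}\ge1$, which covers their choice $p_0=0.1$.

**Corollary 2.1.** *Let $a,b,c,d\ge0$, with $\alpha=b^2+c^2>0$, satisfy*

$$1-\Phi(z)\le \frac{a\varphi(z)}{bz+\sqrt{c^2z^2+d}}\quad\text{for all } z>0.$$

*Suppose $z_{p_0}\ge1$, and set $\rho=z_{p_0}/s_{1/p_0}$, $\beta_0=-(\log\rho)/(1-\rho)$ and $\delta=d/(2\alpha z_{p_0}^2)$. Then, for $0<p\le p_0$ and $t=1/p$,*

$$z_p\le s_t-\frac1{2s_t}\left(L_t+\log\frac{\alpha}{a^2}+\frac{d(1-\delta)}{\alpha s_t^2}\right)\left(1-\frac{\beta_0}{s_t^2}\right). \tag{7}$$

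## 3 A Fixed $n$ Bound on the Median of $X_{(n)}$

For an iid sample, the median $\theta_n$ of $X_{(n)}$ is a normal quantile, so (5) applies directly.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be iid standard normal, $n\ge2$, and put $r_n=\frac{\log2}{n}-\log\log2$. Then*

$$\theta_n\le s_n-\frac{L_n}{2s_n}+\frac{r_n}{s_n}. \tag{8}$$

**Comment:** The bound in Theorem 3.1 of DLS is (8) with $L_n$ multiplied by $(1-\beta_0/\log n)(1-r_n/(2\log n))$. This product is less than 1, because $\beta_0>0$ and $0<r_n<2\log n$. Hence (8) implies their bound.

## 4 Fixed $n$ Bounds on the Mean $E[X_{(n)}]$

Here is the main result.

**Theorem 4.1.** *Let $n\ge2$, and let $X_1,\dots,X_n$ be standard normal random variables with any joint distribution. Then*

$$E[X_{(n)}]\le\sqrt{2\log n}-\frac{\log4\pi+\log\log n-2}{2\sqrt{2\log n}}. \tag{9}$$

*In particular, (1) holds for every $C\ge0$.*

**Comment:** The two terms in (9) are the leading terms of the asymptotic formula of Lai and Robbins (1976) for maximally dependent normal variables. The theorem says that they form an upper bound for each $n\ge2$, with no remainder.

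The right side of (9) is $m_n+1/s_n$. Independence allows the numerator 1 to be lowered. Let $H_n=\sum_{k=1}^n1/k$, and recall that $H_n-\log n=\gamma+O(1/n)$, where $\gamma$ is Euler's constant.

**Theorem 4.2.** *Let $X_1,\dots,X_n$ be iid standard normal, $n\ge2$. Then*

$$E[X_{(n)}]\le m_n+\frac{H_n-\log n}{s_n}. \tag{10}$$

Table 1 compares the three bounds. The iid means and the values of (1) are taken from Table 3 of DLS.

**Table 1**

| $n$ | iid mean | Bound (1) | Bound (9) | Bound (10) |
|---|---|---|---|---|
| $50$ | 2.25 | 2.73 | 2.46 | 2.31 |
| $500$ | 3.04 | 3.34 | 3.19 | 3.07 |
| $10^4$ | 3.85 | 4.06 | 3.97 | 3.87 |
| $10^6$ | 4.86 | 5.01 | 4.96 | 4.88 |
| $10^9$ | 6.09 | 6.19 | 6.16 | 6.10 |

## 5 Asymptotic Expansions

Theorems 5.1 and 5.2 of DLS state three term expansions for the iid mean and median. According to them, both

$$E[X_{(n)}]-m_n-\frac{\gamma}{s_n}\qquad\text{and}\qquad \theta_n-m_n+\frac{\log\log2}{s_n}$$

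would be asymptotic to $+(\log\log n)^2/(8s_n^3)$. But (10) and (8) bound these differences above by $O(1/n)$. The expansions therefore cannot hold as printed in the version cited here. One cause is a change of sign of the third term within their display (26).

The next theorem gives corrected formulas. To reach the error order $(\log\log n)^2/(\log n)^{5/2}$ stated in DLS, a fourth term is required.

**Theorem 5.1.** *Let $X_1,X_2,\dots$ be iid standard normal, and write $s=s_n$, $L=L_n$. As $n\to\infty$,*

$$E[X_{(n)}]=s-\frac{L-2\gamma}{2s}-\frac{(L-2\gamma-2)^2+4+\frac23\pi^2}{8s^3}-\frac{L^3}{16s^5}+O\!\left(\frac{L^2}{s^5}\right), \tag{11}$$

$$\theta_n=s-\frac{L+2\log\log2}{2s}-\frac{(L+2\log\log2-2)^2+4}{8s^3}-\frac{L^3}{16s^5}+O\!\left(\frac{L^2}{s^5}\right). \tag{12}$$

Higher order expansions for normal extremes are a classical subject (see Nair (1981), and Gasull, Jolis and Utzet (2015) for the quantile), and we claim no priority for the coefficients. The theorem shows that (8) and (10) exceed the true values by only $O(L^2/s^3)$.

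## 6 Other Possibilities

Since Theorem 4.1 allows dependence, it applies to the $2n$ variables $\pm X_i$. This gives $E[\max_{i\le n}|X_i|]\le m_{2n}+1/s_{2n}$ for all $n\ge1$.

The method also works for variables with a common density $f$ that is positive, differentiable and log-concave on $\mathbb R$. Choose $x_0$ with $\lambda=-f'(x_0)/f(x_0)>0$, and put $m=x_0+\lambda^{-1}\log(nf(x_0)/\lambda)$. The tangent to $\log f$ at $x_0$ gives $nf(x)\le\lambda e^{-\lambda(x-m)}$. Integrating as in Section 7.1 then gives $E[X_{(n)}]\le m+1/\lambda$.

## 7 Proofs

### 7.1 Proof of Theorem 4.1

Put $s=\sqrt{2\log n}$ and $m=s-s^{-1}\log(s\sqrt{2\pi})$. Since $n=e^{s^2/2}$, inequality (3) gives, for all real $x$,

$$n\varphi(x)\le\frac{e^{s^2-sx}}{\sqrt{2\pi}}=s\,e^{-s(x-m)}. \tag{13}$$

Taking expectations in (2),

$$E[X_{(n)}]\le m+\int_m^\infty(x-m)\,n\varphi(x)\,dx\le m+\int_0^\infty y\,se^{-sy}\,dy=m+\frac1s .$$

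This is (9), because $2\log(s\sqrt{2\pi})=\log4\pi+\log\log n$. That quantity is positive for $n\ge2$, so (1) follows for every $C\ge0$. ∎

### 7.2 Proof of Theorem 2.1

The derivation of (13) does not require $n$ to be an integer, so $t\varphi(x)\le s_te^{-s_t(x-m_t)}$ for every $t>1$. Integration over $(z_p,\infty)$ gives $tp\le e^{-s_t(z_p-m_t)}$. Now take logarithms. ∎

### 7.3 Proof of Corollary 2.1

Write $s=s_t$ and $L=L_t$. Since $p_0<1/2$, we have $L>1$, and (6) gives $1\le z_{p_0}<s_{1/p_0}\le s$. Letting $z\to\infty$ and $z\to0$ in the assumed tail bound gives $\alpha\le(b+c)^2\le a^2$ and $d\le2a^2/\pi\le a^2$.

Put $y=d/(\alpha s^2)$, so that $\delta\ge y/2$. Then

$$y(1-\delta)\le y-\frac{y^2}2\le\log(1+y)\le\log\left(\frac{a^2}{\alpha}(1+s^{-2})\right)\le\log\frac{a^2}{\alpha}+s^{-2}.$$

So the first bracket in (7) is at most $L+s^{-2}$. The second lies in $[0,1-s^{-2}]$, since $1\le\beta_0\le1/\rho\le s\le s^2$. Their product is at most $(L+s^{-2})(1-s^{-2})\le L$, and hence (6) implies (7). ∎

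### 7.4 Proof of Theorem 3.1

Let $v=(\log 2)/n$. Since $\Phi(\theta_n)^n=1/2$, we have $\theta_n=z_p$ with $p=1-e^{-v}\ge ve^{-v}$. Hence $-\log(np)\le r_n$, and (5) with $t=n$ gives (8). ∎

### 7.5 Proof of Theorem 4.2

Put $\Lambda(x)=-\log(1-\Phi(x))$ and $W=\Lambda(X_{(n)})-\log n$. The variables $\Lambda(X_i)$ are iid standard exponential. By the representation of Rényi (1953), their maximum has the law of $\sum_{k=1}^n\xi_k/k$, with $\xi_k$ iid standard exponential. Therefore

$$E[W]=H_n-\log n,\qquad \operatorname{Var}(W)=\sum_{k=1}^n\frac1{k^2}. \tag{14}$$

Inequality (5), with $t=n$ and $p=1-\Phi(X_{(n)})$, reads $X_{(n)}\le m_n+W/s_n$. Take expectations. ∎

### 7.6 Proof of Theorem 5.1

Keep $\Lambda$ and $W$ as above. We expand the inverse function $q=\Lambda^{-1}$ about $\Lambda(s)$, where its value is exactly $s$.

**Step 1: Derivatives.** Consider the Mills ratio

$$R(x)=\frac{1-\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-xv-v^2/2}\,dv.$$

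Differentiate under the integral and use $|e^{-v^2/2}-1+v^2/2|\le v^4/8$. As $x\to\infty$, this gives

$$R(x)=x^{-1}-x^{-3}+O(x^{-5}),\qquad R^{(j)}(x)=(-1)^jj!\,x^{-j-1}+O(x^{-j-3})\quad(j=1,2,3).$$

Since $\Lambda'=1/R$, the derivatives of $q$ at the point $\Lambda(x)$ are

$$\begin{aligned}
q'&=R=x^{-1}-x^{-3}+O(x^{-5}),\\
q''&=RR'=-x^{-3}+O(x^{-5}),\\
q'''&=R(R')^2+R^2R''=3x^{-5}+O(x^{-7}),\\
q^{(4)}&=R(R')^3+4R^2R'R''+R^3R'''=O(x^{-7}).
\end{aligned}$$

Also,

$$\Lambda(s)=-\log\varphi(s)-\log R(s)=\log n+\frac L2+s^{-2}+O(s^{-4}).$$

**Step 2: Taylor's formula.** For $x\ge s/2$, put $u=\Lambda(x)-\log n-L/2$ and $h=\Lambda(x)-\Lambda(s)$, so that $h=u-s^{-2}+O(s^{-4})$. Between $\Lambda(s)$ and $\Lambda(x)$ we have $q^{(4)}=O(s^{-7})$. Hence

$$x=s+h\left(\frac1s-\frac1{s^3}\right)-\frac{h^2}{2s^3}+\frac{h^3}{2s^5}+O\!\left(\frac{|h|+h^2}{s^5}+\frac{|h|^3+h^4}{s^7}\right).$$

Substituting for $h$, we obtain, uniformly in $x\ge s/2$,

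$$x=T(u)+O\!\left(\frac{1+u^2}{s^5}+\frac{u^4}{s^7}\right),\qquad T(u)=s+\frac us-\frac{(u+1)^2+1}{2s^3}+\frac{u^3}{2s^5}. \tag{15}$$

The excluded range has negligible probability. Indeed, $n(1-\Phi(s/2))=n^{3/4}R(s/2)/\sqrt{2\pi}\ge\sqrt n$ for large $n$, and then

$$P(X_{(n)}<s/2)=\Phi(s/2)^n\le e^{-\sqrt n}. \tag{16}$$

**Step 3: The median.** By (16), $\theta_n\ge s/2$ for large $n$. At $x=\theta_n$,

$$u=-\log\big(n(1-2^{-1/n})\big)-\frac L2=-\log\log2-\frac L2+O(1/n).$$

Inserting this in (15), and using $u^3=-L^3/8+O(L^2)$ and $L=o(s)$, gives (12).

**Step 4: The mean.** At $x=X_{(n)}$, the value of $u$ is $U=W-L/2$. For $w\ge0$,

$$P(W>w)\le e^{-w},\qquad P(W\le-w)=\big((1-e^w/n)_+\big)^n\le e^{-e^w}.$$

Thus each absolute moment of $W$ is bounded in $n$, and $E|U|^k=O(L^k)$ for each fixed $k$.

By (15), the event $\{X_{(n)}\ge s/2\}$ contributes $O(L^2/s^5)$ to $E|X_{(n)}-T(U)|$. Since $X_{(n)}^2\le\sum_i X_i^2$, the second moment of $X_{(n)}-T(U)$ is $O(n)$. By (16) and the Cauchy–Schwarz inequality, the complementary event contributes $O(\sqrt n\,e^{-\sqrt n/2})$. Consequently,

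$$E[X_{(n)}]=E[T(U)]+O(L^2/s^5).$$

Finally, (14) and the moment bounds give

$$E[U]=\gamma-\frac L2+O(1/n),\qquad \operatorname{Var}(U)=\frac{\pi^2}6+O(1/n),\qquad E[U^3]=-\frac{L^3}8+O(L^2).$$

Substituting these in $E[T(U)]$, with $E[(U+1)^2]=(E[U]+1)^2+\operatorname{Var}(U)$, yields (11). ∎
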